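\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}

\title{A Short Consistency Proof for Honest Forest Estimation\\ of Information-Theoretic Quantities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional entropy and mutual information can be estimated from the class posteriors of an honest random forest. Perry et al.\ derive the consistency of these estimates from the asymptotic theory of generalized random forests. However, that theory is not needed. We give a direct proof from two short calculations. First, the label noises of two honest trees, each built on $s$ of $n$ observations, have covariance at most $s/n$. Second, each level of balanced splits shrinks the mass-weighted mean side length of the cells by a fixed factor in expectation. Beyond elementary probability, the proof uses only the Glivenko--Cantelli theorem for boxes. It holds for every feature distribution and every continuous posterior, and it accounts for the forest being evaluated on its own training data.
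\end{abstract}

\section{Introduction}

How much a feature vector $X\in\R^d$ reveals about a categorical label $Y$ is measured by the mutual information $I(X;Y)$. The Uncertainty Forest (UF) of Perry et al.~\cite{perry} estimates it by fitting an honest forest, averaging the entropy of the fitted posterior over the training points, and subtracting the result from the empirical entropy of the labels. Their main result \cite[Theorem~1]{perry} is that this estimate is consistent.

Their proof checks the six hypotheses of a consistency theorem for forest solutions of local estimating equations \cite{grf}. That theorem builds on the analysis of Wager and Athey \cite{wa}, which uses tail bounds for leaf diameters and the theory of $U$-statistics. All of this controls the forest at each fixed query point. The entropy estimate is an average over the training points, so it is enough to control the average error at those points. This turns out to be much easier.

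\paragraph{Contributions:} The argument has three parts, all proved in Appendix~\ref{app:proofs}.
\begin{itemize}
\item We bound the noise of the forest by looking at two trees. A label that votes in one tree adds nothing to their covariance unless the other tree also sampled it.
\item We bound the bias by following the sum of mass times side length down one tree. No density and no tail bound is involved.
\item We deduce the theorem of \cite{perry}, with its density assumption removed and its Lipschitz assumption weakened to continuity.
\end{itemize}

\section{Background}

\subsection{Mutual Information}

Let $(X,Y)$ take values in $\R^d\times[K]$, where $[K]=\{1,\dots,K\}$. Write $\mu$ for the law of $X$, and put $p(y)=\PP(Y=y)$ and $p(y\mid x)=\PP(Y=y\mid X=x)$. With $h(u)=-u\log u$ and $h(0)=0$,
\[
H(Y)=\sum_{y}h(p(y)),\qquad H(Y\mid X)=\E\sum_y h(p(y\mid X)),\qquad I(X;Y)=H(Y)-H(Y\mid X).
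\]
The data $\D_n=((X_i,Y_i))_{i\le n}$ are independent copies of $(X,Y)$.

\subsection{Related Work}

The forest model comes from Meinshausen \cite{mein}, Denil et al.~\cite{denil}, Wager and Athey \cite{wa}, and Athey et al.~\cite{grf}. Two steps in the passage from \cite{grf} to the theorem of \cite{perry} need more justification than they receive there. First, \cite{grf} assumes a density on the unit cube that is bounded away from zero and infinity. Rescaling each coordinate cannot always arrange this, as correlated Gaussian features show. Second, the law of large numbers is applied to fitted entropies at the training points, which are not independent. Our proof needs neither step.

The closest elementary treatment is that of Bladt and Lemvig \cite{bl}, who prove pointwise and uniform consistency of honest forests by kernel-smoothing arguments. They work one tree at a time, so the number of points per leaf must diverge. They also assume a density bounded above and below, and their Corollary~2.18 on shrinking leaves uses an additional coordinatewise balance condition. The theorem considered here includes leaves of bounded size, for which a single tree is inconsistent.

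Several ideas in our proof are borrowed. The division of a local average into noise and bias is classical \cite{stone}. Scornet \cite{scornet} and Duroux and Scornet \cite{ds} control the noise through the inclusion probability $s/n$, for forests whose splits ignore all labels. Our Step~1 adapts this to honest forests, where a label that votes in one tree shapes other trees. At a fixed query point the factor $s/n$ also follows from Hoeffding's variance bound for $U$-statistics \cite{hoeffding}. Studying a forest through pairs of trees goes back to Breiman \cite{breiman}; see \cite{hou,oconnell} for the role of shared observations in honest trees. Geometric decay of side lengths is familiar from median trees (\cite[Chapter~20]{dgl}, \cite[Lemma~1]{ds}), and Step~2 is a version of it for arbitrary balanced splits.

\section{Posterior Estimation}

\subsection{Honest Forests}

The trees are driven by i.i.d.\ variables $\Theta_1,\Theta_2,\dots$, independent of $\D_n$. Each $\Theta_b$ consists of a uniformly random set $S_b\subset[n]$ of size $s=s_n$, a uniformly random division of $S_b$ into a \emph{partition set} $P_b$ and a \emph{voting set} $V_b$ of prescribed sizes, and an independent seed. A common measurable rule grows each tree by recursive axis-aligned binary splits of $\R^d$. Every node is therefore a \emph{box}, meaning a product of possibly unbounded intervals.

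Let $L_b(x)$ be the leaf of tree $b$ containing $x$, and let $N_b(x)$ be the number of voters in it. A forest of $B=B_n$ trees estimates the posterior by
\begin{equation}\label{eq:forest}
\hat p_n(y\mid x)=\frac1B\sum_{b=1}^B\sum_{i=1}^n w_{bi}(x)\,\I[Y_i=y],
\qquad
w_{bi}(x)=\frac{\I[i\in V_b,\ X_i\in L_b(x)]}{N_b(x)}.
\end{equation}
We allow $B=\infty$. In that case an average over $b$ means an expectation over $\Theta_b$, and $1/B=0$.

Like the estimator in \cite{perry}, formula \eqref{eq:forest} presupposes that every leaf contains a voter. This is automatic for the regular trees of \cite{wa}. For trees that may have empty leaves, Appendix~\ref{app:empty} proves the same results when such leaves are pruned or skipped.

\subsection{Asymptotic Consistency of the Posterior Estimates}

Node sizes may be measured on $P_b$, on $V_b$, or on $S_b$. Fix any one of these choices and call the corresponding observations the \emph{counted points}.

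\paragraph{Specification 1.} There are constants $\omega,\pi>0$ and $0<\gamma<1$ for which the following hold.
\begin{enumerate}
\item[(S1)] \emph{Honesty.} The splits of tree $b$ are determined by $\Theta_b$, $(X_i)_{i\in S_b}$ and $(Y_i)_{i\in P_b}$.
\item[(S2)] \emph{Balance.} Each child holds at least a fraction $\omega$ of the counted points of its parent.
\item[(S3)] \emph{Random splits.} Given the data, $P_b$, $V_b$ and the splits above it, a split uses any given feature with probability at least $\pi$.
\item[(S4)] \emph{Subsampling.} We have $s\to\infty$, $s/n\to0$ and $|V_b|=\lceil\gamma s\rceil$.
\item[(S5)] \emph{Growth.} Each leaf holds at most $k_n=o(s)$ counted points, and $B\to\infty$.
\end{enumerate}

This is the specification that \cite{perry} takes from \cite{grf}, without the requirement of symmetry, which we do not use. Condition (S5) is left implicit in \cite{perry}. It is inherited through \cite{grf} from \cite[Definitions~1 and~4]{wa}, where it has the stronger form that $k_n$ is constant and $B=\infty$. The theorem is false if either half of (S5) is simply deleted (Appendix~\ref{app:growth}).

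Perry et al.\ assume that $X$ has an almost everywhere positive density and that the posteriors are Lipschitz. We need only the following consequence.

\begin{assumption}\label{as:cont}
Each function $x\mapsto p(y\mid x)$, $y\in[K]$, is continuous on $\R^d$.
\end{assumption}

\begin{lemma}[Posterior consistency on the training points]\label{lem:post}
Under Specification~1 and Assumption~\ref{as:cont}, for every $y\in[K]$,
\[
\E\,\frac1n\sum_{i=1}^n\bigl|\hat p_n(y\mid X_i)-p(y\mid X_i)\bigr|\longrightarrow0 .
\]
\end{lemma}

This averaged statement takes the place of the pointwise Lemma~1 of \cite{perry}, which we neither use nor reprove.

\section{Conditional Entropy and Mutual Information Estimation}

\subsection{Honest Estimates}

Let $\hat p_n(y)$ be the fraction of the $n$ labels equal to $y$. The UF estimates are
\[
\hat H_n(Y\mid X)=\frac1n\sum_{i=1}^n\sum_y h\bigl(\hat p_n(y\mid X_i)\bigr),
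\qquad
\hat I_n(X;Y)=\sum_y h\bigl(\hat p_n(y)\bigr)-\hat H_n(Y\mid X).
\]
The same $n$ observations are used to build the forest and to evaluate it.

\subsection{Asymptotic Consistency of the Entropy Estimates}

Lemma~\ref{lem:post} lets us replace the fitted posteriors by the true ones, which leaves an average of independent terms.

\begin{lemma}[Conditional entropy]\label{lem:ent}
Under Specification~1 and Assumption~\ref{as:cont}, $\hat H_n(Y\mid X)\to H(Y\mid X)$ in probability.
\end{lemma}

\begin{theorem}[Mutual information]\label{thm:mi}
Let $X$ have any distribution on $\R^d$. Under Specification~1 and Assumption~\ref{as:cont}, $\hat I_n(X;Y)\to I(X;Y)$ in probability.
\end{theorem}

Since Lipschitz functions are continuous, this contains \cite[Theorem~1]{perry}.

\section{Conclusion}

Consistency of the UF estimate has two separate causes. Honesty and subsampling make the label noise of different trees nearly uncorrelated, whatever the shape of the leaves. Balanced random splits make the leaves small on average, whatever the labels and the feature distribution. The limitation of the argument is that it says nothing about a prescribed query point or about limit distributions. Those questions call for the finer analyses of \cite{wa,grf,bl}.

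\appendix

\section{Proofs}\label{app:proofs}

We use the Glivenko--Cantelli theorem for boxes \cite[Chapters~12--13]{dgl}: if $\mu_m$ is the empirical measure of $m$ independent draws from any probability measure $\mu$ on $\R^d$, then
\begin{equation}\label{eq:gc}
\E\sup_{A\text{ a box}}|\mu_m(A)-\mu(A)|\longrightarrow0\qquad\text{as }m\to\infty.
\end{equation}

\subsection{Proof of Lemma \ref{lem:post} (Posterior consistency on the training points)}

Fix $y$ and put $q(x)=p(y\mid x)$ and $\varepsilon_i=\I[Y_i=y]-q(X_i)$. Let $J$ be uniform on $[n]$ and independent of everything else, and let $Z=X_J$. Then $Z$ has law $\mu$, and the claim is that $\E|\hat p_n(y\mid Z)-q(Z)|\to0$. Write $w_{bi}=w_{bi}(Z)$, and define the noise and the bias of tree $b$ by
\[
\xi_b=\sum_i w_{bi}\,\varepsilon_i,\qquad \beta_b=\sum_i w_{bi}\bigl(q(X_i)-q(Z)\bigr).
\]
A bar will denote the average over $b$. Since $\sum_iw_{bi}=1$, we have $|\xi_b|\le1$ and
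\begin{equation}\label{eq:split}
\hat p_n(y\mid Z)-q(Z)=\bar\xi+\bar\beta .
\end{equation}

\paragraph{Step 1: the noise vanishes.}
Let $\mathcal F_i$ be generated by $J$, $\Theta_1$, $\Theta_2$, all the features, and all the labels except $Y_i$. Then $\E[\varepsilon_i\mid\mathcal F_i]=0$. The weight $w_{1i}$ is $\mathcal F_i$-measurable, because it is zero unless $i\in V_1$, and in that case the splits of tree~1 do not use $Y_i$. The product $\xi_2\I[i\notin S_2]$ is also $\mathcal F_i$-measurable, because tree~2 uses no label outside $S_2$. Hence $\E\bigl[w_{1i}\varepsilon_i\xi_2\I[i\notin S_2]\bigr]=0$, and
\[
\E[\xi_1\xi_2]=\sum_i\E\bigl[w_{1i}\,\varepsilon_i\,\xi_2\,\I[i\in S_2]\bigr]
\le\sum_i\E\bigl[w_{1i}\,\I[i\in S_2]\bigr]=\frac sn\,\E\sum_i w_{1i}\le\frac sn ,
\]
since $S_2$ is independent of $w_{1i}$. Expanding the square gives
\[
\E\,\bar\xi^{\,2}=\frac1B\,\E\xi_1^2+\Bigl(1-\frac1B\Bigr)\E[\xi_1\xi_2]\le\frac1B+\frac sn\longrightarrow0 .
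\]

\paragraph{Step 2: the leaves shrink.}
Fix an increasing homeomorphism $\phi:\R\to(0,1)$. For a box $A=A_1\times\dots\times A_d$, let $\ell_j(A)$ be the length of the interval $\phi(A_j)$, and let $\ell(A)=\frac1d\sum_j\ell_j(A)\le1$. We show that $\E\,\ell(L_1(Z))\to0$.

Let $\nu$ be the empirical measure of the counted points of tree~1, and fix a depth $t$. By (S2), every node of depth at most $t$ has $\nu$-mass at least $\omega^t$. By (S4) and (S5), no such node is a leaf once $n$ is large. For $r\le t$, the set $\A_r$ of nodes of depth $r$ is then a partition of $\R^d$ into $2^r$ boxes. Put
\[
\Phi_r=\sum_{A\in\A_r}\nu(A)\,\ell(A),\qquad\text{so that }\Phi_0=1 .
\]
When $A$ is split along feature $j$ into $A'$ and $A''$, both $\nu$ and $\ell_j$ add over the two children, and the other side lengths are unchanged. The sum therefore drops by
\[
\frac1d\bigl(\nu(A')\,\ell_j(A'')+\nu(A'')\,\ell_j(A')\bigr)\ \ge\ \frac\omega d\,\nu(A)\,\ell_j(A).
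\]
Each $j$ is used with conditional probability at least $\pi$, so the conditional expectation of the drop is at least $\pi\omega\,\nu(A)\ell(A)$. Summing over $A\in\A_r$ gives $\E\Phi_{r+1}\le(1-\pi\omega)\E\Phi_r$ for $r<t$. Thus $\E\Phi_t\le(1-\pi\omega)^t$.

Given the data and the tree, the law of $Z$ is the empirical measure $\mu_n$ of $X_1,\dots,X_n$. Every leaf lies inside a member of $\A_t$, so
\begin{equation}\label{eq:leaf}
\E\,\ell(L_1(Z))\le\E\sum_{A\in\A_t}\mu_n(A)\,\ell(A)\le(1-\pi\omega)^t+2^t\,\E\sup_{A\text{ a box}}|\mu_n(A)-\nu(A)| .
\end{equation}
The counted indices are chosen independently of the data. Hence $\nu$, like $\mu_n$, is the empirical measure of an i.i.d.\ sample from $\mu$ whose size tends to infinity. The last term of \eqref{eq:leaf} tends to zero by \eqref{eq:gc} and the triangle inequality. Let $n\to\infty$ and then $t\to\infty$.

\paragraph{Step 3: the bias vanishes.}
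The metric $\rho(x,x')=\frac1d\sum_j|\phi(x_j)-\phi(x'_j)|$ induces the usual topology on $\R^d$, and a box $A$ has $\rho$-diameter $\ell(A)$. For $\delta>0$ let
\[
g_\delta(x)=\sup\{|q(x')-q(x)|:\rho(x,x')<\delta\}.
\]
Since $0\le q\le1$, we have $|q(x')-q(x)|\le g_\delta(x)+\rho(x,x')/\delta$ for all $x,x'$. Only points of $L_1(Z)$ receive weight in $\beta_1$, so
\[
\E|\bar\beta|\le\E|\beta_1|\le\E\,g_\delta(X)+\frac1\delta\,\E\,\ell(L_1(Z)).
\]
The last term tends to zero as $n\to\infty$ by Step~2. The term $\E g_\delta(X)$ does not depend on $n$, and tends to zero as $\delta\to0$ by continuity of $q$ and bounded convergence. Hence $\E|\bar\beta|\to0$. With Step~1 and \eqref{eq:split}, this proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:ent} (Conditional entropy)}

Let $T_n=\frac1n\sum_i\sum_yh(p(y\mid X_i))$. This is an average of bounded i.i.d.\ variables, so $T_n\to H(Y\mid X)$ in probability. The function $h$ is bounded and uniformly continuous on $[0,1]$. For each $\eta>0$ there is thus a constant $C_\eta$ such that $|h(u)-h(v)|\le\eta+C_\eta|u-v|$ for all $u,v\in[0,1]$. Lemma~\ref{lem:post} now gives
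\[
\limsup_{n\to\infty}\E\bigl|\hat H_n(Y\mid X)-T_n\bigr|\le K\eta ,
\]
and $\eta$ is arbitrary. \qed

\subsection{Proof of Theorem \ref{thm:mi} (Mutual information)}

By the law of large numbers and the continuity of $h$, $\sum_yh(\hat p_n(y))\to H(Y)$ in probability. Subtract $\hat H_n(Y\mid X)$ and apply Lemma~\ref{lem:ent}. \qed

\section{Supplemental Results}

The proof of Theorem~\ref{thm:mi} is complete. This appendix treats two points that \cite{perry} leaves unspecified.

\subsection{Leaves Without Voters}\label{app:empty}

If node sizes are not measured on the voters, a leaf may contain none, and \eqref{eq:forest} reads $0/0$. We consider two ways of completing the definition.
\begin{itemize}
\item \emph{Pruning.} Redefine $L_b(x)$ as the deepest node that contains both $x$ and a voter.
\item \emph{Skipping.} Set $w_{bi}(x)=0$ when $N_b(x)=0$, and average only over the trees with $N_b(x)>0$. If the proportion of such trees is zero, output any fixed probability vector.
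\end{itemize}

\begin{proposition}
Lemmas~\ref{lem:post} and~\ref{lem:ent} and Theorem~\ref{thm:mi} hold with pruning. They hold with skipping if, as in \cite{perry}, the splits of tree $b$ use only its seed and the observations in $P_b$.
\end{proposition}

\begin{proof}
Only Lemma~\ref{lem:post} needs attention.

\emph{Pruning.} The weights still ignore the voters' labels, so Steps~1 and~3 are unchanged. In Step~2, if some $A\in\A_t$ has no voter, then $\nu$ and the voters' empirical measure differ on $A$ by at least $\omega^t$. By \eqref{eq:gc} this has probability $o(1)$. Otherwise $L_1(Z)$ lies inside a member of $\A_t$. So \eqref{eq:leaf} holds with an extra term $o(1)$.

\emph{Skipping.} Let $a_b=\sum_iw_{bi}\in\{0,1\}$. Identity \eqref{eq:split} becomes $\bar a\,(\hat p_n(y\mid Z)-q(Z))=\bar\xi+\bar\beta$. Steps~1--3 use only $\sum_iw_{bi}\le1$, so $\E|\bar\xi+\bar\beta|\to0$. It remains to keep $\bar a$ away from zero.

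Fix $\eta>0$ and put $c=1-e^{-\gamma\eta}$. Let $M$ be the number of indices $i\notin P_1$ with $X_i\in L_1(Z)$, and let $G$ be the event $M\ge\eta n/s$. Every leaf contains a counted point, so there are at most $s$ leaves. Those with fewer than $\eta n/s$ indices outside $P_1$ therefore hold at most $\eta n$ such indices in total. Allowing for the case $J\in P_1$, we get $\PP(G^c)\le\eta+s/n$.

Given $\D_n$, $J$, $P_1$ and the seed, $V_1$ is a uniform subset of $[n]\setminus P_1$ of size $\lceil\gamma s\rceil$. It misses $L_1(Z)$ with probability at most $(1-M/n)^{\gamma s}$, which is at most $1-c$ on $G$. Hence
\[
\alpha:=\E[a_1\mid\D_n,J]\ge c\,\PP(G\mid\D_n,J),
\]
and Markov's inequality gives $\PP(\alpha<c/2)\le2\PP(G^c)$. Given $(\D_n,J)$ the $a_b$ are i.i.d., so $\E(\bar a-\alpha)^2\le1/B$. Separating the cases $\bar a<c/4$ and $\bar a\ge c/4$, we obtain
\[
\E|\hat p_n(y\mid Z)-q(Z)|\le2\Bigl(\eta+\frac sn\Bigr)+\frac{16}{c^2B}+\frac4c\,\E|\bar\xi+\bar\beta|\longrightarrow2\eta .
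\]
Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

\subsection{The Growth Condition}\label{app:growth}

Neither half of (S5) can be deleted. Trees that never split satisfy (S1)--(S3), but then $\hat p_n(y\mid x)$ is constant in $x$ and tends to $p(y)$, so $\hat I_n\to0$ for every distribution. A single tree with one voter per leaf has $\hat H_n(Y\mid X)=0$, so $\hat I_n\to H(Y)$ even when $X$ and $Y$ are independent.

For the estimator \eqref{eq:forest}, any number of trees suffices if the leaves are large, in the sense that $N_1(Z)\to\infty$ in probability. Indeed, for $i\ne i'$ the product $w_{1i}w_{1i'}\varepsilon_{i'}$ is $\mathcal F_i$-measurable, so the cross terms in $\E\xi_1^2$ vanish. Hence
\[
\E\,\bar\xi^{\,2}\le\E\xi_1^2\le\E\sum_iw_{1i}^2=\E\frac1{N_1(Z)}\longrightarrow0 .
\]
This replaces Step~1, the only place in Appendix~\ref{app:proofs} where $B\to\infty$ is used.

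\end{document}
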